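\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remarks}

\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\kbf}{\mathbf{k}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
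\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Convergence in Learned Variational Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned regularizer gives a reconstruction network an objective function and a convergence theorem. We determine how much accuracy this can cost when the computation has polynomial size. Assuming that one-way functions exist, we construct a unit-power image prior that a small Lipschitz feed-forward map denoises exactly with high probability. Yet for every polynomial-size regularizer with a $\kappa$-weakly convex objective, even the stationary point closest to the true image has root mean square error essentially at least $\sigma/\sqrt{\sigma^2+(1+2\kappa)^2}$ at noise level $\sigma$. No efficient global minimization, and no efficient monotone or nonexpansive denoiser, improves on Tikhonov regularization for this prior. Conversely, we show that the learnable descent algorithm of Chen, Liu, Ye and Zhang, with a $\kappa$-weakly convex objective, matches every efficient denoiser on every prior up to an error $5\sigma/\kappa$. This determines the worst-case price of convergence exactly for $\kappa=0$, and within a factor of $11$ for all $\kappa$ and $\sigma$.
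\end{abstract}

\section{Introduction}
\label{sec:intro}

Variational methods recover an image $\xhat\in\R^n$ from noisy measurements $\bbf\approx\Abf\xhat\in\R^p$ by solving
\begin{equation}\label{eq:phi}
\min_{\xbf\in\R^n}\ \phi(\xbf;\bbf):=f(\xbf;\bbf)+r(\xbf),\qquad f(\xbf;\bbf):=\tfrac12\|\Abf\xbf-\bbf\|^2 .
\end{equation}
The output is characterized by an optimality condition, whatever the data may be. Feed-forward networks offer no such characterization, but they are far more accurate than hand-crafted regularizers. Much recent work tries to obtain both advantages by learning $r$ and solving \eqref{eq:phi} with a convergent algorithm; see the surveys \cite{MHO23,MN26}. We ask whether this can always be done without losing accuracy.

\subsection{Background of convergent learned reconstruction}

The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang \cite{CLYZ21} is a natural place to pose the question. Its regularizer is $r(\xbf)=\sum_{i=1}^m\|\gbf_i(\xbf)\|$, where $\gbf$ is any network whose Jacobian is bounded and $L_g$-Lipschitz. LDA is guaranteed to approach Clarke stationary points of \eqref{eq:phi} along a subsequence, and it was designed to be as accurate as networks without this guarantee. Two observations in \cite{CLYZ21} suggest a tension between these aims. First, the learned $L_g$ may be large. Second, running the trained algorithm to convergence lowers the peak signal-to-noise ratio (PSNR) of a test image from 40.68 dB to 39.05 dB. Other methods restrict the nonconvexity of $r$ in exchange for stronger guarantees \cite{MDS20,GNU24,HLP22,SBMS24}.

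Statistical theory gives no reason to expect a loss. In Gaussian denoising, the posterior mean is itself the global minimizer of \eqref{eq:phi} for a suitable $r$ \cite{Gri11}. However, this $r$ need not be computable by a network of reasonable size. The relevant question is therefore the following: if a small network reconstructs the images well, is there a small regularizer whose stationary points do so too?

\subsection{Goal and approach}

We show that the answer is governed by the weak convexity modulus $\kappa$ of $\phi$. For the regularizer of LDA one can take $\kappa=\sqrt m L_g$. For noise level $\sigma$, define
\begin{equation}\label{eq:E}
\Ecal_\sigma(\kappa):=\frac{\sigma}{\sqrt{\sigma^2+(1+2\kappa)^2}} .
\end{equation}
Then $\Ecal_\sigma(0)$ is the root mean square error of Tikhonov denoising on images of unit power per pixel. We prove three results.

\emph{Nonconvexity is necessary} (Theorem \ref{thm:lower}). Suppose that one-way functions exist. There is a prior whose images are recovered exactly, with high probability, by an efficient map with a dimension-free Lipschitz constant. Yet for every efficient regularizer, even the best stationary point has error at least $\Ecal_\sigma(\kappa)$, up to a factor arbitrarily close to one. Thus the gain over Tikhonov regularization is essentially at most $20\log_{10}(1+2\kappa)$ dB, for every architecture and with unlimited training. Efficient global minimizers, monotone maps and nonexpansive maps gain essentially nothing. The obstruction is computational, since an inefficient convex regularizer has vanishing error on the same prior.

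\emph{Nonconvexity is sufficient} (Theorem \ref{thm:lda}). LDA with a regularizer of polynomial size reproduces any efficient reconstruction map up to an error of order $1/\kappa$. It reaches a strict local minimizer in one iteration and stays there. This result is unconditional.

\emph{The bounds match} (Theorem \ref{thm:price}). In denoising, the worst-case loss relative to unconstrained efficient methods lies between $\Ecal_\sigma(\kappa)$ and $11\,\Ecal_\sigma(\kappa)$. For $\kappa=0$ it equals $\Ecal_\sigma(0)$.

The lower bound has three ingredients. (i) Each image is a sum of pseudorandom textures, and each texture carries a faint key from which it can be regenerated. (ii) A texture without its key looks like Gaussian noise. Hence one sum of textures can be split into image and noise in many ways, and an efficient method must perform on these splittings as it does on real data. (iii) A feed-forward map can follow the keys, but weak convexity prevents stationary points from doing so.

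\subsection{Notations and organization}

All objects are sequences indexed by the number of measurements $p\to\infty$. \emph{Polynomial} means bounded by a fixed power of $p$, and \emph{negligible} means $O(p^{-c})$ for every $c$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a random vector or scalar $\ebf$, we set $\rms(\ebf):=(\E\|\ebf\|^2/p)^{1/2}$. A function $\phi$ is \emph{$\kappa$-weakly convex} if $\phi+\frac\kappa2\|\cdot\|^2$ is convex. For \eqref{eq:phi}, this property does not depend on $\bbf$.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} proves the matching upper bound for LDA. Section \ref{sec:conclusion} discusses the scope of the results.

\section{Related Work}
\label{sec:related}

\subsection{Learned regularizers and convergent denoisers}

Convex regularizers are learned in \cite{MDS20}. Goujon, Neumayer and Unser \cite{GNU24} obtain better accuracy with $1$-weakly convex regularizers. Their denoising objective is still convex, so $\kappa=0$ in our notation. Critical points of more general weakly convex models are analyzed in \cite{SBMS24}. In plug-and-play reconstruction, the denoiser is constrained to be firmly nonexpansive \cite{PRTW21} or to be the proximal map of a nonconvex function \cite{HLP22,FBS24}. Our lower bound applies to all of these classes of regularizers and denoisers.

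\subsection{Expressive power of variational estimators}

Gribonval \cite{Gri11} showed that posterior means under Gaussian noise are penalized least squares estimators. Gribonval and Nikolova \cite{GN20} characterized proximal maps of nonconvex functions as subgradients of convex functions. Neither result limits the size of the regularizer. Chandrasekaran and Jordan \cite{CJ13} study how the denoising error grows when a convex constraint is replaced by particular tractable relaxations. Hertrich and Loho \cite{HL24} use extension complexity to bound the size of input-convex ReLU networks from below. Our bound concerns the estimation error of every efficiently computable regularizer, convex or not.

\subsection{Cryptographic lower bounds in learning}

The closest work in method is on adversarial examples \cite{BLPR19,DNV19}. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV19} give classification tasks that have efficient classifiers and robust classifiers, but none that is both. We borrow from these papers the idea of attaching a small hint to a hard instance, and the use of error-correcting codes. Our separation is of a different kind, because the successful method is itself Lipschitz, and all errors are measured under ordinary Gaussian noise. Gupta et al.\ \cite{GJP24} use a prior made of a seed and a function of that seed to show that posterior sampling can be intractable. There the inverse problem itself is hard, whereas ours is easy and only its variational formulation is hard. Defeating a worst-case guarantee with inputs that look typical is also the idea of quiet planting \cite{BKW20}.

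\section{A Hard Prior and the Error of Stationary Points}
\label{sec:lower}

We make the following assumptions. The third is used only for lower bounds.
\begin{itemize}
\item \textbf{Assumption 1 (A1)} $\Abf\in\R^{p\times n}$ satisfies $\Abf\Abf^\top=\mathbf I$, and $n$ is polynomial in $p$.
\item \textbf{Assumption 2 (A2)} The image $\xhat$ is drawn from a prior, and $\bbf=\Rcal(\Abf\xhat+\sigma\xib)$. Here $\sigma>0$ is fixed, $\xib$ is an independent standard Gaussian vector, and $\Rcal$ rounds to the nearest point of the grid $\Bcal:=(p^{-1}\mathbb Z\cap[-p,p])^p$.
\item \textbf{Assumption 3 (A3)} There is a one-way function that is secure against circuits of polynomial size.
\end{itemize}

\begin{remark}
Assumption (A1) covers denoising, inpainting, subsampled orthogonal transforms and the orthogonalized Gaussian matrices of \cite{CLYZ21}. The rounding in (A2) makes the data a finite bit string. By \cite{HILL99}, (A3) yields a polynomial-time generator $G:\{0,1\}^\ell\to\{0,1\}^{\ell^{11}}$ with the following property. For every $c$ and all large $\ell$, no circuit of size $\ell^c$ distinguishes $G(w)$, with $w$ uniform, from a uniform string with advantage $\ell^{-c}$. This is the only consequence of (A3) that we use.
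\end{remark}

\begin{definition}[Efficient function]
A scalar or vector valued function is efficient if, for every $q$, a Boolean circuit of size polynomial in $p$ and $q$ computes it within $2^{-q}$ at all rational points of its domain of bit length at most $q$.
\end{definition}

Networks of polynomial size with polynomially bounded real weights and the usual activations are efficient. So is any algorithm that runs for polynomially many steps in finite precision. The circuit may depend arbitrarily on $\Abf$, $\sigma$ and the prior, so nothing is assumed about training.

\begin{definition}[$\kappa$-solver]
A map $T:\Bcal\to\R^n$ is a $\kappa$-solver if there is a function $r:\R^n\to(-\infty,+\infty]$, not identically $+\infty$, such that
\begin{equation}\label{eq:solver}
\phi(T(\bbf);\bbf)\le\phi(\xbf;\bbf)+\frac\kappa2\|\xbf-T(\bbf)\|^2+\sqrt p,\qquad\forall\,\bbf\in\Bcal,\ \xbf\in\R^n .
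\end{equation}
\end{definition}

Here $r$ need not be efficient or weakly convex, and the term $\sqrt p$ allows inexact computation. Global minimizers give $0$-solvers. Stationary points of a $\kappa$-weakly convex objective give $\kappa$-solvers. Since $f$ is convex, fixed points of the proximal gradient method with step size $\alpha$ give $\alpha^{-1}$-solvers for arbitrary $r$.

\subsection{Construction of the Prior}

Fix $\eta\in(0,1)$, and set $\bar\eta=\sqrt{1-\eta^2}$ and $\ell=\lfloor p^{1/10}\rfloor$. We need two standard objects besides $G$.

The first is a code $C:\{0,1\}^\ell\to\{\pm1\}^{\ell'}$ with $\ell'=O(\ell)$. It can be encoded in polynomial time, and decoded in polynomial time from fewer than $\beta\ell'$ errors, where $\beta\in(0,1/4]$ is an absolute constant \cite{Spi96}.

The second is a table $\gamma:\{0,1\}^{q_0}\to\mathbb Q\cap[-\log p,\log p]$ with $q_0=O(\log p)$. Its value at a uniform argument can be coupled with a standard Gaussian $Z$ so that
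\begin{equation}\label{eq:table}
\E(\gamma-Z)^2\le p^{-11}.
\end{equation}
To build it, cut $\R$ into $2^{q_0}$ intervals of equal Gaussian measure and pick a point in each. Clip these points to $[-\log p,\log p]$ and round them toward zero to multiples of $2^{-q_0}$. The clipped intervals have total length $2\log p$, so the mean square error is $O(2^{-q_0}\log^2p)$ plus a negligible tail term.

Split the coordinates of $\R^p$ into $\ell^2$ \emph{slots} of length $\ell'$ and $p'=p-\ell^2\ell'$ \emph{texture coordinates}. For a seed $w\in\{0,1\}^\ell$, apply $\gamma$ to $p'$ disjoint blocks of $G(w)$ and place the values on the texture coordinates. This gives $\hbf(w)\in\R^p$, which is zero on the slots. Call $w$ \emph{good} if $|\,\|\hbf(w)\|^2-p\,|\le p^{3/4}$.

For $j\in[\ell^2]$, let the \emph{key} $\kbf_j(w)$ equal $\sqrt{p/\ell'}\,C(w)$ on slot $j$ and zero elsewhere. With diagonal sign matrices $\mathbf S_j$ chosen below, define
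\[
\hbf_j(w)=\mathbf S_j\hbf(w),\qquad \abf_j(w)=\eta\,\kbf_j(w)+\bar\eta\,\hbf_j(w).
\]
The prior is the law of
\begin{equation}\label{eq:prior}
\xhat=\Abf^\top\sbf,\qquad \sbf=\ell^{-1/2}\sum_{j\in J}\abf_j(w_j),
\end{equation}
where $J$ is a uniform $\ell$-subset of $[\ell^2]$ and the seeds $w_j$ are independent and uniform. Note that $\Abf^\top$ is an isometry, $\Abf\xhat=\sbf$, and $\|\sbf\|_\infty\le\sqrt p$ for large $p$.

\begin{lemma}\label{lem:gram}
Only a negligible fraction of the seeds are not good. For large $p$, the signs can be chosen so that, for all good seeds $w_j$ and all real $c_j$,
\begin{equation}\label{eq:gram}
\Big|\,\Big\|\sum_{j}c_j\hbf_j(w_j)\Big\|^2-p\sum_jc_j^2\,\Big|\le2p^{4/5}\sum_jc_j^2 .
\end{equation}
The same inequality holds with $\kbf_j$ or $\abf_j$ in place of $\hbf_j$.
\end{lemma}

\begin{proof}
If $G(w)$ is replaced by a uniform string, then $\|\hbf\|^2$ is a sum of independent terms in $[0,\log^2p]$. By \eqref{eq:table}, its mean is $p+O(p^{3/10})$. Hoeffding's inequality shows that the goodness test then fails with negligible probability. The test is a circuit of polynomial size, so the same holds for $G(w)$.

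Next choose all signs independently at random. For $i\ne j$ and fixed $w,w'$, Hoeffding's inequality gives
\[
\Pr\big(|\langle\hbf_i(w),\hbf_j(w')\rangle|>p^{3/5}\big)\le2\exp\big(-p^{1/5}/(2\log^4p)\big).
\]
There are at most $\ell^44^\ell=\exp(O(p^{1/10}))$ such events, so some choice of signs avoids all of them. Each row of the Gram matrix then differs from the corresponding row of $p\mathbf I$ by at most $p^{3/4}+\ell^2p^{3/5}\le2p^{4/5}$ in $l_1$ norm. This proves \eqref{eq:gram}. Keys in different slots are orthogonal, have squared norm $p$, and are orthogonal to all textures, which gives the last claim.
\end{proof}

In particular, $\E\|\xhat\|^2=(1+o(1))p$. The next lemma shows that this prior is easy to reconstruct if we give up either the variational form or efficiency.

\begin{lemma}\label{lem:easy}
For the prior \eqref{eq:prior}, the following statements hold:
\begin{enumerate}
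\item There is an efficient, $O(1/\eta)$-Lipschitz map $D:\R^p\to\R^n$, independent of $\sigma$, such that $D(\bbf)=\xhat$ except with negligible probability, and $\rms(D(\bbf)-\xhat)\to0$.
\item There is a convex $r:\R^n\to\R$ for which the minimizer $\tilde\xbf$ of \eqref{eq:phi} satisfies $\rms(\tilde\xbf-\xhat)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Except with negligible probability, all $w_j$ are good and $\|\xib\|_\infty\le\log p$. Both estimators below are polynomially bounded on $\Bcal$, so we may restrict attention to this event.

1. Put $\lambda_0=\eta\sqrt{p/(\ell\ell')}$ and $\rho_0=\lambda_0\sqrt{\beta\ell'}=\eta\sqrt{\beta p/\ell}$. Let $\ybf_{(j)}$ be the restriction of $\ybf$ to slot $j$. Then $\sbf_{(j)}=\lambda_0C(w_j)$ for $j\in J$, and $\sbf_{(j)}=\mathbf0$ otherwise. With $\chi(u)=\min\{1,\max\{0,2-2u\}\}$, define
\[
D(\ybf)=\ell^{-1/2}\sum_{j\in[\ell^2]}\ \sum_{w\text{ good}}\chi\Big(\frac{\|\ybf_{(j)}-\lambda_0C(w)\|}{\rho_0}\Big)\,\Abf^\top\abf_j(w).
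\]
If $\|\ybf_{(j)}-\lambda_0C(w)\|<\rho_0$, then the signs of $\ybf_{(j)}$ differ from $C(w)$ in fewer than $\beta\ell'$ places. Hence each inner sum has at most one nonzero term, and the decoder finds it. So $D$ is efficient.

Any segment in $\R^p$ splits into finitely many pieces, on each of which at most one seed per slot is active. For $\ybf,\ybf'$ in one piece, Lemma \ref{lem:gram} gives
\[
\|D(\ybf)-D(\ybf')\|^2\le\frac{2p}{\ell}\sum_j\frac{4}{\rho_0^2}\|\ybf_{(j)}-\ybf'_{(j)}\|^2\le\frac{8}{\beta\eta^2}\|\ybf-\ybf'\|^2 .
\]
This proves the Lipschitz bound. Finally, $\|\bbf_{(j)}-\sbf_{(j)}\|\le\sqrt{\ell'}(\sigma\log p+1)\le\rho_0/2$ for large $p$, while $\|\lambda_0C(w)\|\ge2\rho_0$. Thus the coefficient of $(j,w_j)$ is one for $j\in J$, and all other coefficients vanish.

2. Let $\Mcal$ be the set of images \eqref{eq:prior} with good seeds. Its elements have norm at most $2\sqrt p$, and $\log|\Mcal|=O(p^{1/5})$. Let $r$ be a sufficiently large multiple of $\dist(\cdot,\conv\Mcal)$. Then, for all $\bbf\in\Bcal$, the minimizer $\tilde\xbf$ is the projection of $\Abf^\top\bbf$ onto $\conv\Mcal$. Therefore
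\[
\|\tilde\xbf-\xhat\|^2\le\langle\Abf^\top\bbf-\xhat,\tilde\xbf-\xhat\rangle\le\sigma\max_{\xbf\in\Mcal}\langle\xib,\Abf(\xbf-\xhat)\rangle+2,
\]
where the last term accounts for rounding. The expected maximum is $O(\sqrt{p\log|\Mcal|})=o(p)$.
\end{proof}

\subsection{Exchanging Image and Noise}

The next lemma is the main step. It allows the estimator to know the true image. For two pairs $(\xhat,\bbf)$ and $(\xhat',\bbf')$, we write $\Delta\xhat=\xhat-\xhat'$, $\Delta\bbf=\bbf-\bbf'$ and $\Delta T=T(\xhat,\bbf)-T(\xhat',\bbf')$.

\begin{lemma}\label{lem:exchange}
Let $0\le\mu\le2p^{1/30}$ and $L\ge0$ satisfy $L(1+\mu)\eta\le1$. For each $\xhat$ in the support of \eqref{eq:prior}, let $T(\xhat,\cdot):\Bcal\to\R^n$ be efficient, with a size bound independent of $\xhat$. Suppose that for large $p$ any two pairs satisfy
\begin{equation}\label{eq:twopoint}
\|\Delta\xhat\|\le\|\Delta T-\Delta\xhat\|+L\|\Abf^\top\Delta\bbf+\mu\Delta\xhat\|+p^{1/3}.
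\end{equation}
Then
\[
\rms\big(T(\xhat,\bbf)-\xhat\big)\ge\big(1-L(1+\mu)\eta-o(1)\big)\frac{\sigma}{\sqrt{\sigma^2+(1+\mu)^2}} .
\]
\end{lemma}

\begin{proof}
Set
\[
\theta=\frac{\sigma}{(1+\mu)\bar\eta},\qquad t=\lceil\theta^2\ell\rceil,\qquad X=\Big(\frac{2p\,\theta^2}{1+\theta^2}\Big)^{1/2}.
\]
Since $\theta=O(1)$ and $\theta^{-1}=O(p^{1/30})$, we have $t\to\infty$, $t=O(\ell)$ and $p^{1/3}=o(X)$.

We define an artificial experiment. First draw a \emph{pool}. It consists of a uniform $(\ell+t)$-subset $U\subset[\ell^2]$, independent uniform seeds $(w_j)_{j\in U}$, and a vector $\xib_0$ that is standard Gaussian on the slots and zero elsewhere. Then draw a uniform $\ell$-subset $J\subset U$, define $\sbf$ and $\xhat$ by \eqref{eq:prior}, and put
\begin{equation}\label{eq:fake}
\tilde\xib=\xib_0+t^{-1/2}\sum_{j\in U\setminus J}\hbf_j(w_j),\qquad\bbf=\Rcal(\sbf+\sigma\tilde\xib).
\end{equation}
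The image has the correct law, and the unused textures play the role of noise. We write $\tilde\E$ for expectation in this experiment and $\E$ for expectation under (A2). In both, let
\[
\ebf=T(\xhat,\bbf)-\xhat,\qquad\Theta=\min\{\|\ebf\|^2/p,\ \log p\}.
\]

\emph{Step 1: the two experiments give nearly the same error.} We claim that
\begin{equation}\label{eq:transfer}
|\tilde\E\,\Theta-\E\,\Theta|=O(p^{-1}\log p).
\end{equation}
Condition on $U$, $J$, $(w_j)_{j\in J}$ and $\xib_0$. This fixes $\xhat$, so a circuit of polynomial size computes $\Theta$ from $\bbf$ within $1/p$. Replace the $t$ strings $G(w_j)$, $j\in U\setminus J$, by uniform strings, one at a time. When the other strings are fixed, each entry of $\bbf$ depends on at most $q_0$ bits of the string being replaced. It is therefore given by a lookup table of polynomial size. Apply the security of $G$ to each threshold of the circuit's output and integrate over the threshold. This shows that each replacement changes the expected output by a negligible amount, uniformly in the conditioning.

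After all replacements, \eqref{eq:table} lets us couple $\tilde\xib$ with a standard Gaussian $\xib$, independent of $\xhat$, such that $\E(\tilde\xi_i-\xi_i)^2\le tp^{-11}\le p^{-10}$ for each $i$. The rounded entries can differ in only two ways. Either $|\tilde\xi_i-\xi_i|>p^{-4}$, or $\xi_i$ is within $p^{-4}$ of one of the $2p^2$ values at which the rounding jumps. These events have total probability at most $3p^{-2}$. So the two data vectors agree with probability at least $1-3/p$, and \eqref{eq:transfer} follows.

\emph{Step 2: two splittings of one pool have different errors.} Given the pool, draw $J$ and $J'$ independently, and let $c_j=\mathbf1_J(j)-\mathbf1_{J'}(j)$. The variable $|J\setminus J'|=\frac12\sum_jc_j^2$ is hypergeometric. Its mean $\ell t/(\ell+t)$ tends to infinity, and its variance is at most its mean. Also $t/\ell=(1+o(1))\theta^2$. By Lemma \ref{lem:gram}, with probability $1-o(1)$ each of the vectors
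\[
\bar\kbf=\ell^{-1/2}\sum_jc_j\kbf_j(w_j),\qquad\bar\hbf=\ell^{-1/2}\sum_jc_j\hbf_j(w_j),\qquad\Delta\sbf=\eta\bar\kbf+\bar\eta\bar\hbf
\]
has norm $(1+o(1))X$. By \eqref{eq:fake}, $\Delta\tilde\xib=-\sqrt{\ell/t}\,\bar\hbf$. Hence
\[
(1+\mu)\Delta\sbf+\sigma\Delta\tilde\xib=(1+\mu)\Big(\eta\bar\kbf+\bar\eta\big(1-\theta\sqrt{\ell/t}\,\big)\bar\hbf\Big).
\]
The textures cancel here, because $\theta\sqrt{\ell/t}\to1$. With probability $1-o(1)$ no entry of $\sbf+\sigma\tilde\xib$ leaves $[-p,p]$ in either splitting, and then rounding changes the difference of the data by at most $1$. Thus
\[
\|\Abf^\top\Delta\bbf+\mu\Delta\xhat\|\le(1+\mu)(\eta+o(1))X .
\]
Since $L(1+\mu)\le1/\eta$, inequality \eqref{eq:twopoint} gives, with probability $1-o(1)$,
\begin{equation}\label{eq:apart}
\|\ebf-\ebf'\|\ge(a_0-o(1))X,\qquad\text{where }a_0:=1-L(1+\mu)\eta .
\end{equation}

\emph{Step 3: averaging.} We argue as in the Plotkin bound. Suppose that $\tilde\E\,\Theta\le1$, since otherwise \eqref{eq:transfer} already proves the lemma. Let $\bar\ebf=\ebf$ if $\|\ebf\|^2\le p\log p$, and $\bar\ebf=\mathbf0$ otherwise. By Markov's inequality, $\bar\ebf=\ebf$ with probability $1-o(1)$. Given the pool, $\bar\ebf$ and $\bar\ebf'$ are independent and identically distributed, so $\tilde\E\langle\bar\ebf,\bar\ebf'\rangle\ge0$. With \eqref{eq:apart}, this yields
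\[
2p\,\tilde\E\,\Theta\ge2\,\tilde\E\|\bar\ebf\|^2\ge\tilde\E\|\bar\ebf-\bar\ebf'\|^2\ge(a_0^2-o(1))X^2 .
\]
The error in \eqref{eq:transfer} is $o(\theta^2)$. Hence $\E\|\ebf\|^2/p\ge\E\,\Theta\ge(a_0^2-o(1))\theta^2/(1+\theta^2)$. The lemma follows from $\theta\ge\sigma/(1+\mu)$.
\end{proof}

\subsection{Lower Bound for Stationary Points and Solvers}

The stationary point closest to the true image may be hard to find, so Lemma \ref{lem:exchange} does not apply to it directly. We compare it with a proximal step taken from the true image. Such steps are a standard tool in weakly convex optimization \cite{DD19}.

\begin{lemma}\label{lem:prox}
Let $r:\R^n\to\R$, let $\phi$ be $\kappa$-weakly convex with $\kappa>0$, and define
\[
T(\xhat,\bbf)=\argmin_{\xbf}\ \phi(\xbf;\bbf)+\kappa\|\xbf-\xhat\|^2 .
\]
Then the following statements hold:
\begin{enumerate}
\item $\|T(\xhat,\bbf)-\xhat\|\le\|\xbf^*-\xhat\|$ for every Clarke stationary point $\xbf^*$ of $\phi(\cdot;\bbf)$.
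\item $T$ satisfies \eqref{eq:twopoint} with $\mu=2\kappa$ and $L=1/\kappa$.
\item If $r$ is efficient and $\kappa$, $1/\kappa$ and $\|\xhat\|$ are polynomially bounded, then $T(\xhat,\cdot)$ is efficient, with a size bound independent of $\xhat$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $T=T(\xhat,\bbf)$. The map $\xbf\mapsto\partial\phi(\xbf)+\kappa\xbf$ is the subdifferential of a convex function, so it is monotone. Since $2\kappa(\xhat-T)\in\partial\phi(T)$ and $\mathbf0\in\partial\phi(\xbf^*)$, we get
\[
2\langle\xhat-T,T-\xbf^*\rangle+\|T-\xbf^*\|^2\ge0 .
\]
The left side equals $\|\xhat-\xbf^*\|^2-\|\xhat-T\|^2$.

2. Up to a constant, the minimized function is a fixed $\kappa$-strongly convex function minus $\langle\Abf^\top\bbf+2\kappa\xhat,\xbf\rangle$. Hence $\|\Delta T\|\le\kappa^{-1}\|\Abf^\top\Delta\bbf+2\kappa\Delta\xhat\|$, and the triangle inequality gives \eqref{eq:twopoint}.

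3. The minimized function is convex. It is efficient once approximations of $\Abf$, $\kappa$ and $\xhat$ are built into the circuit. Its values at the origin and at the signed unit coordinate vectors have magnitude at most $2^{\mathrm{poly}(p)}$, since circuits of polynomial size output them. By convexity, a bound of this form holds for its subgradients at the origin. By strong convexity, it then holds for $\|T\|$. The ellipsoid method minimizes a convex function over a ball of radius $R$ within $2^{-q}$, using only approximate function values, in oracle time polynomial in $n$, $\log R$ and $q$ \cite[Theorem 4.3.13]{GLS88}. Strong convexity converts accuracy in value to accuracy in $T$.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
Suppose that (A1)--(A3) hold, and let $\delta\in(0,1)$. There is a prior with $\E\|\xhat\|^2=(1+o(1))p$ such that the following statements hold for every $\sigma>0$, every sequence $0\le\kappa\le p^{1/30}$, and all sufficiently large $p$:
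\begin{enumerate}
\item An efficient $O(\delta^{-2})$-Lipschitz map recovers $\xhat$ from $\bbf$ exactly, except with negligible probability. Its $\rms$ error tends to zero, and so does that of the minimizer of \eqref{eq:phi} for some convex $r$.
\item Let $r:\R^n\to\R$ be efficient, let $\phi$ be $\kappa$-weakly convex, and let $\mathcal S(\bbf)$ be the set of Clarke stationary points of $\phi(\cdot;\bbf)$. Then
\[
\rms\big(\dist(\xhat,\mathcal S(\bbf))\big)\ge(1-\delta)\,\Ecal_\sigma(\kappa).
\]
\item Every efficient $\kappa$-solver $T$ satisfies $\rms(T(\bbf)-\xhat)\ge(1-\delta)\,\Ecal_\sigma(\kappa)$.
\item If $T:\Bcal\to\R^n$ is efficient, and $T$ is nonexpansive or $\Abf T$ is monotone, then $\rms(T(\bbf)-\xhat)\ge(1-\delta)\,\Ecal_\sigma(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the prior \eqref{eq:prior} with $\eta=(\delta/6)^2$. Statement 1 is Lemma \ref{lem:easy}.

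Put $\kappa'=\max\{\kappa,\sqrt\eta\}$, $\mu=2\kappa'$ and $L=1/\kappa'$. Then
\[
L(1+\mu)\eta\le3\sqrt\eta=\frac\delta2,\qquad\Ecal_\sigma(\kappa')\ge\frac{\Ecal_\sigma(\kappa)}{1+2\sqrt\eta}\ge\Big(1-\frac\delta3\Big)\Ecal_\sigma(\kappa).
\]
So whenever Lemma \ref{lem:exchange} applies with these parameters, it gives the bound $(1-\delta)\Ecal_\sigma(\kappa)$ for large $p$.

2. The objective is also $\kappa'$-weakly convex. Apply Lemma \ref{lem:exchange} to the map of Lemma \ref{lem:prox} with $\kappa'$ in place of $\kappa$. The error of this map is at most $\dist(\xhat,\mathcal S(\bbf))$.

3. Add \eqref{eq:solver} for $\bbf$ with $\xbf=T(\bbf')$ to \eqref{eq:solver} for $\bbf'$ with $\xbf=T(\bbf)$. The values of $r$ are finite and cancel, which leaves
\begin{equation}\label{eq:hypo}
\langle\Abf^\top\Delta\bbf,\Delta T\rangle\ge-\kappa'\|\Delta T\|^2-2\sqrt p .
\end{equation}
Let $u=\|\Delta\xhat\|$, $v=\|\Delta T-\Delta\xhat\|$ and $\ybf=\Abf^\top\Delta\bbf+2\kappa'\Delta\xhat$. We have $u^2-v^2=2\langle\Delta\xhat,\Delta T\rangle-\|\Delta T\|^2$ and $\|\Delta T\|\le u+v$. Hence \eqref{eq:hypo} implies
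\[
\kappa'(u^2-v^2)\le\langle\ybf,\Delta T\rangle+2\sqrt p\le\|\ybf\|(u+v)+2\sqrt p .
\]
If $u+v\le p^{1/3}$, then \eqref{eq:twopoint} is trivial. Otherwise, division by $\kappa'(u+v)$ gives $u-v\le L\|\ybf\|+2Lp^{1/6}$. This implies \eqref{eq:twopoint} for large $p$, so Lemma \ref{lem:exchange} applies.

4. If $\Abf T$ is monotone, then \eqref{eq:hypo} holds and the preceding argument applies with $\kappa=0$. If $T$ is nonexpansive, then \eqref{eq:twopoint} holds with $\mu=0$ and $L=1$, and $\eta<\delta$.
\end{proof}

\begin{remark}
The regularizer of LDA is the maximum of $\sum_i\langle\gbf_i(\xbf),\ybf_i\rangle$ over $\|\ybf_i\|\le1$. Each of these functions has a $\sqrt mL_g$-Lipschitz gradient. So Statement 2 applies with $\kappa=\sqrt mL_g$, or any smaller valid modulus in the stated range, to every stationary point that LDA can approach. The initialization and the step sizes are irrelevant.

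Some complexity assumption is needed for priors of this kind. If NP had circuits of polynomial size, then linear functions could be maximized efficiently over $\Mcal$, and the convex problem in Lemma \ref{lem:easy} would have an efficient solver.
\end{remark}

\section{LDA and the Matching Upper Bound}
\label{sec:upper}

We first recall the algorithm of \cite{CLYZ21}. Let $r_\varepsilon$ be obtained from $r=\sum_i\|\gbf_i\|$ by replacing each norm $s$ by $s^2/(2\varepsilon)$ if $s\le\varepsilon$, and by $s-\varepsilon/2$ otherwise. From $\xbf_k$, LDA computes
\[
\zbf_{k+1}=\xbf_k-\alpha_k\nabla f(\xbf_k),\quad
\ubf_{k+1}=\zbf_{k+1}-\tau_k\nabla r_{\varepsilon_k}(\zbf_{k+1}),\quad
\vbf_{k+1}=\zbf_{k+1}-\alpha_k\nabla r_{\varepsilon_k}(\xbf_k).
\]
It sets $\xbf_{k+1}=\ubf_{k+1}$ unless $f+r_{\varepsilon_k}$ is smaller at $\vbf_{k+1}$, in which case $\xbf_{k+1}=\vbf_{k+1}$. The parameter $\varepsilon_k$ is reduced whenever the gradient is small. The convergence theory requires that $\|\nabla\gbf\|\le M$, that $\nabla\gbf$ be $L_g$-Lipschitz, and that $\phi$ be coercive. It allows arbitrary $\tau_k$, together with
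\begin{equation}\label{eq:alpha}
\alpha_k=\frac{1}{2(1+\sqrt mL_g+M^2/\varepsilon_k)} .
\end{equation}
We call an instance that meets these requirements \emph{admissible}.

\subsection{Network Architecture}

We use feed-forward networks with biases and the activation $a$ of \cite{CLYZ21}. This $C^1$ function equals $\max\{s,0\}$ for $|s|\ge0.01$ and is quadratic in between. A network is \emph{small} if its size and weights are polynomially bounded. It is \emph{tame} if, in addition, its values, its gradient and the Lipschitz constant of its gradient are polynomially bounded on $\R^n$.

By a \emph{spline} we mean a $C^1$ piecewise quadratic function on $\R$ that has finitely many knots and affine outer pieces. Since $a(s)-a(-s)=s$ and $a''$ is a multiple of the indicator of an interval, networks represent splines exactly. By polarization, they also represent products of bounded quantities exactly. The gate $(s,s')\mapsto1-ss'$ on $[0,1]^2$ then lets them simulate Boolean circuits.

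We call a map on $\Bcal$ \emph{digital} if it is an affine function, with polynomially bounded coefficients, of the output bits of a circuit of polynomial size. The next lemma prescribes a gradient freely on separated sets. It is an elementary finite version of the phenomenon in Alberti's theorem \cite{Alb91}.

\begin{lemma}\label{lem:gradient}
Let $\wbf:\Bcal\to\R^n$ be digital, let $\Psi:\R^n\to\R^p$ be affine with polynomially bounded coefficients, and let $R$ be polynomial. There is a tame network $H:\R^n\to\R$ such that
\begin{enumerate}
\item $\nabla H(\xbf)=\wbf(\bbf)$ whenever $\Psi(\xbf)=\bbf\in\Bcal$ and $\|\xbf\|<2R$;
\item $H(\xbf)=0$ whenever $\|\Psi(\xbf)\|_\infty\ge p+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Splines with values in $[0,1]$ can output the bits of a point of $p^{-1}\mathbb Z\cap[-p,p]$ on its whole $1/(4p)$-neighborhood. Feed these bits to the circuit. This gives a small, polynomially bounded network $\tilde\wbf(\xbf)$ that equals $\wbf(\bbf)$ on the cell $\|\Psi(\xbf)-\bbf\|_\infty\le1/(4p)$.

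Let $\chi_0$ be a spline with values in $[0,1]$ that equals one within $1/(8p)$ of these grid points, and zero at distance at least $1/(4p)$ from all of them. Let $\psi$ be a bounded spline equal to the identity on $[-2R,2R]$. Define
\[
H(\xbf)=\prod_{j=1}^p\chi_0(\Psi_j(\xbf))\cdot\sum_{i=1}^n\tilde w_i(\xbf)\,\psi(x_i).
\]
Both properties follow directly. The cells are disjoint, $H$ vanishes outside them, and $\tilde\wbf$ is constant on each. So only $\chi_0$, $\Psi$ and $\psi$ contribute to the derivatives of $H$, and $H$ is tame.
\end{proof}

\subsection{Reproducing an Arbitrary Reconstruction Map}

Fix an integer $d$, and partition $[n]$ into blocks $I$ of size at most $d$. Let $\kappa,\nu>0$ be polynomially bounded together with their reciprocals. We consider an efficient map $D:\Bcal\to\R^n$ whose correction to the back-projection satisfies
\begin{equation}\label{eq:residual}
\|D(\bbf)_I-(\Abf^\top\bbf)_I\|\le\nu,\qquad\forall\,\bbf\in\Bcal,\ \forall\,I .
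\end{equation}
We first create a local minimizer near $D(\bbf)$ by filling each block with small wells.

\begin{lemma}\label{lem:wells}
Let $\rho=2\nu/\kappa$. There are a tame, $0.99\kappa$-weakly convex network $W\le0$ and a digital map $\xbf^*$ such that, for all $\bbf\in\Bcal$:
\begin{enumerate}
\item $\|\xbf^*(\bbf)_I-D(\bbf)_I\|\le4.5\,\nu/\kappa$ for every block $I$;
\item on the ball of radius $10^{-4}\rho$ about $\xbf^*(\bbf)$, the function $\frac12\|\xbf-\Abf^\top\bbf\|^2+W(\xbf)$ is a strictly convex quadratic minimized at $\xbf^*(\bbf)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ybf=\Abf^\top\bbf$. If $\kappa\le4.5$, take $W=0$ and $\xbf^*=\ybf$. Now let $\kappa>4.5$.

Let $\omega$ be the spline that vanishes on $[1,\infty)$ and whose derivative is as follows. On $[10^{-4},1]$, $\omega'$ is the piecewise linear interpolant of $0.49(s^{-1/2}-1)$ on a fine mesh. To the left of $10^{-4}$ it is constant. The Hessian of $\omega(\|\xbf\|^2)$ has eigenvalues $2\omega'(s)\ge0$ and $2\omega'(s)+4s\omega''(s)$, where $s=\|\xbf\|^2$. Without interpolation, the latter would equal $-0.98$ on $[10^{-4},1]$. So a fixed fine mesh makes it at least $-0.99$ almost everywhere. The well
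\[
\xbf_I\mapsto\kappa\rho^2\,\omega\big(\|\xbf_I-\cbf\|^2/\rho^2\big)
\]
is therefore nonpositive, $0.99\kappa$-weakly convex, and supported within distance $\rho$ of $\cbf$. Within distance $\rho/100$ of $\cbf$, it equals a constant plus $\frac\lambda2\|\xbf_I-\cbf\|^2$, where $\lambda=2\kappa\omega'(0)>97\kappa$.

For each block, take a maximal $2\rho$-separated subset of the torus $\R^I/4\rho\mathbb Z^I$, with representatives $\mathcal C_I\subset[0,4\rho)^I$. Its size is bounded in terms of $d$, and every point of $\R^I$ is within $2\rho$ of $\mathcal C_I+4\rho\mathbb Z^I$. Let $\mathcal Z$ be the part of $4\rho\mathbb Z$ in an interval of polynomial length, large enough that every $D(\bbf)_I$ is within $2\rho$ of $\mathcal C_I+\mathcal Z^I$. Let $\pi$ be a bounded spline that equals $\dist(s,\mathcal Z)^2$ when this is at most $\rho^2$, and is at least $\rho^2$ otherwise. Define the tame network
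\[
W(\xbf)=\sum_I\sum_{\cbf\in\mathcal C_I}\kappa\rho^2\,\omega\Big(\rho^{-2}\sum_{i\in I}\pi(x_i-c_i)\Big).
\]
This is the sum of the wells centered at the points of $\mathcal C_I+\mathcal Z^I$. Wells in one block do not overlap, and different blocks use different variables. Hence $W$ is $0.99\kappa$-weakly convex.

From an approximation of $D(\bbf)$, a circuit selects in each block a center $\cbf_I$ within $2.05\rho$ of $D(\bbf)_I$. Put $\xbf^*_I=\cbf_I+(\ybf_I-\cbf_I)/(1+\lambda)$, which defines a digital map. By \eqref{eq:residual} and $\kappa>4.5$,
\[
\|\xbf_I^*-\cbf_I\|\le\frac{\nu+2.05\rho}{97\kappa}=\frac{\kappa/2+2.05}{97\kappa}\,\rho<0.0099\rho .
\]
So the ball in Statement 2 lies in the quadratic part of each selected well, and the gradient vanishes at $\xbf^*$. Finally, $\|\xbf^*_I-D(\bbf)_I\|\le2.06\rho\le4.5\,\nu/\kappa$.
\end{proof}

It remains to make LDA move to this minimizer. We use the free step size $\tau_0$ of its residual update.

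\begin{theorem}\label{thm:lda}
Suppose that (A1) holds, and let $D$, $\nu$ and $\kappa$ be as above. There is an admissible instance of LDA, with a small network $\gbf$, a $\kappa$-weakly convex objective and an initial point independent of $\bbf$, such that for every $\bbf\in\Bcal$:
\begin{enumerate}
\item $\xbf_1$ is a strict local minimizer of $\phi(\cdot;\bbf)$, and $\xbf_k=\xbf_1$ for all $k\ge1$;
\item $\|(\xbf_1)_I-D(\bbf)_I\|\le4.5\,\nu/\kappa$ for every block $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $W$, $\xbf^*$ and $\rho$ from Lemma \ref{lem:wells}, and write $\ybf=\Abf^\top\bbf$. We choose the parameters $B$, $\Lambda$, $R$, $L_g$ and $\tau_0$ in this order, each polynomially bounded.

Let $B\ge\max\{p,\rho\}$ bound $\|\ybf\|$ and $\|\xbf^*(\bbf)\|$ for all $\bbf$, and put $\Lambda=2B^2+2$. Let $\mathbf P=\mathbf I-\Abf^\top\Abf$ and $Q(\xbf)=\sum_ih((\mathbf P\xbf)_i)$, where $h$ is the convex spline that equals $s^2/2$ on $[-2B,2B]$ and is affine outside. Then $f+Q$ is convex and coercive, and it equals $\frac12\|\xbf-\ybf\|^2$ for $\|\xbf\|\le2B$.

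Let $\zeta_0$ be a monotone spline equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Set
\[
\zeta(\xbf)=\zeta_0\big((\Abf\xbf)_1/R\big),\qquad r_0=Q+(1-\zeta)W+\Lambda\zeta .
\]
The Hessian of $r_0$ is $\nabla^2Q+(1-\zeta)\nabla^2W$ plus terms that contain $\nabla\zeta=O(R^{-1})$ or $\nabla^2\zeta=O(R^{-2})$. Since $W$ is tame, a polynomial $R\ge8B$ makes $r_0$ $0.995\kappa$-weakly convex.

We use a single scalar feature, so $m=1$, and we take $\varepsilon_0=1$. Let $M=1+\sup\|\nabla r_0\|$. Choose $L_g\ge1+\mathrm{Lip}(\nabla r_0)$ so large that the step sizes \eqref{eq:alpha} satisfy
\begin{equation}\label{eq:short}
\alpha_k(2R+M)\le\alpha_0(2R+M)\le\min\{1,10^{-4}\rho\}.
\end{equation}
Let $\xbf_0=\Abf^\top(R,0,\dots,0)^\top$. Then $\zbf_1=(1-\alpha_0)\xbf_0+\alpha_0\ybf$. The affine map
\[
\Psi(\xbf)=\alpha_0^{-1}\Abf\big(\xbf-(1-\alpha_0)\xbf_0\big)
\]
therefore satisfies $\Psi(\zbf_1)=\bbf$. Apply Lemma \ref{lem:gradient} with this $\Psi$ and with $\wbf(\bbf)=\zbf_1-\xbf^*(\bbf)$. Choose $\tau_0$ so that the values of $H/\tau_0$, its gradient and the Lipschitz constant of its gradient are at most $\min\{1,0.005\kappa\}$ in magnitude. Finally, set $\tau_k=\alpha_k$ for $k\ge1$, and
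\[
g=c_0+r_0+H/\tau_0,
\]
with a constant $c_0$ that makes $g\ge2$. Then $r=g$ and $r_{\varepsilon_k}=g-\varepsilon_k/2$, so smoothing affects neither the gradients nor the comparisons. The instance is admissible, and $\phi$ is $\kappa$-weakly convex.

For $\|\xbf\|\le2B$ we have $\zeta(\xbf)=0$ and $\Psi_1(\xbf)\le(2B-R/2)/\alpha_0\le-4B$. Hence $H(\xbf)=0$ and
\begin{equation}\label{eq:near}
\phi(\xbf;\bbf)=c_0+\tfrac12\|\xbf-\ybf\|^2+W(\xbf),\qquad\|\xbf\|\le2B .
\end{equation}

Consider the first iteration. Since $\|\nabla f(\xbf_0)\|\le2R$, inequality \eqref{eq:short} puts $\zbf_1$ and $\vbf_1$ within distance $1$ of $\xbf_0$. So $\zeta=1$ near both points. Also $\mathbf P\zbf_1=\mathbf0$, which gives $\nabla Q(\zbf_1)=\mathbf0$. Therefore $\tau_0\nabla r(\zbf_1)=\nabla H(\zbf_1)=\zbf_1-\xbf^*$, that is, $\ubf_1=\xbf^*$. By \eqref{eq:near},
\[
\phi(\ubf_1;\bbf)\le c_0+2B^2<c_0+\Lambda-1\le\phi(\vbf_1;\bbf).
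\]
Thus $\xbf_1=\xbf^*$. By \eqref{eq:near} and Lemma \ref{lem:wells}, this point is a strict local minimizer with the stated accuracy.

Now suppose that $\xbf_k=\xbf^*$ for some $k\ge1$. Then $\vbf_{k+1}=\xbf^*$, and $\|\ubf_{k+1}-\xbf^*\|\le\alpha_k(2B+M)\le10^{-4}\rho$. By Lemma \ref{lem:wells}, either $\ubf_{k+1}=\xbf^*$ or $\ubf_{k+1}$ has a strictly larger objective value. In both cases $\xbf_{k+1}=\xbf^*$.
\end{proof}

\begin{remark}
Every efficient map with polynomially bounded values satisfies \eqref{eq:residual} with $d=1$ and a polynomial $\nu$. With a large enough polynomial $\kappa$, LDA therefore reproduces it within $p^{-c}$ for any given $c$. So convergence to a stationary point, with no bound on $\kappa$, places no restriction on the reconstruction.

We may also take $W=0$ in the proof and replace $\xbf^*$ by a digital approximation of $D$. The first iterate then reproduces $D$ for an arbitrarily small fixed $\kappa>0$, although it need not be stationary. On the prior of Theorem \ref{thm:lower}, this truncated algorithm has vanishing error, while its stationary points have error at least $(1-\delta)\Ecal_\sigma(\kappa)$. Hence a loss of PSNR after the trained iterations, of the kind seen in \cite{CLYZ21}, cannot always be removed by retraining at the same $\kappa$.
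\end{remark}

\subsection{Trade-off between Nonconvexity and Accuracy}

We combine the two bounds for denoising, where $\Abf=\mathbf I$ and $n=p$. For fixed $\sigma>0$ and $\kappa\ge0$, define the \emph{price of convergence}
\[
\Pi_\sigma(\kappa):=\sup_{\text{prior},\,D}\ \inf_T\ \limsup_{p\to\infty}\ \big[\rms(T(\bbf)-\xhat)-\rms(D(\bbf)-\xhat)\big].
\]
The supremum is over priors on $[-p,p]^p$ with $\E\|\xhat\|^2\le(1+o(1))p$, and over efficient maps $D$. The infimum is over efficient $\kappa$-solvers.

\begin{theorem}\label{thm:price}
Suppose that $\Abf=\mathbf I$ and that (A2) holds. Then the following statements hold:
\begin{enumerate}
\item For every prior on $[-p,p]^p$, every efficient $D$ and every fixed $\kappa>0$, there is an admissible instance of LDA, with a small network and a $\kappa$-weakly convex objective, whose limit $\xbf^*$ satisfies
\[
\rms(\xbf^*(\bbf)-\xhat)\le\rms(D(\bbf)-\xhat)+\frac{5\sigma}{\kappa}+o(1).
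\]
\item If (A3) also holds, then for all $\kappa\ge0$,
\[
\Ecal_\sigma(\kappa)\le\Pi_\sigma(\kappa)\le\min\Big\{\Ecal_\sigma(0),\frac{5\sigma}{\kappa}\Big\}\le11\,\Ecal_\sigma(\kappa).
\]
In particular, $\Pi_\sigma(0)=\sigma/\sqrt{1+\sigma^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $d=\lceil8\kappa^2\rceil$ and $\nu=\sigma\sqrt d$. Use blocks of size $d$, with at most one smaller block. Let $K_\bbf$ be the product of the balls of radius $\nu$ about the vectors $\bbf_I$, and let $\bar D(\bbf)$ be the projection of $D(\bbf)$ onto $K_\bbf$. Then $\bar D$ is efficient and satisfies \eqref{eq:residual}. Since the projection is nonexpansive,
\[
\|\bar D(\bbf)-\xhat\|\le\|D(\bbf)-\xhat\|+\dist(\xhat,K_\bbf).
\]
We have $|b_i-\hat x_i|\le\sigma|\xi_i|+1/p$. On a block of size $d$,
\[
\E\big(\|\xib_I\|-\sqrt d\big)^2\le\E\big(\|\xib_I\|^2-d\big)^2/d=2 .
\]
Hence $\rms(\dist(\xhat,K_\bbf))\le\sigma\sqrt{2/d}+o(1)\le\sigma/(2\kappa)+o(1)$. Theorem \ref{thm:lda}, applied to $\bar D$, adds an error of at most $4.5\sigma/\kappa+o(1)$.

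2. The lower bound follows from Statements 1 and 3 of Theorem \ref{thm:lower} as $\delta\to0$. The map $\xbf^*$ above is an efficient $\kappa$-solver, which gives the bound $5\sigma/\kappa$.

The map $\bbf\mapsto\bbf/(1+\sigma^2)$ minimizes \eqref{eq:phi} for $r=\frac{\sigma^2}{2}\|\cdot\|^2$. Its error is at most $\Ecal_\sigma(0)+\rms(\bbf-\xhat-\sigma\xib)+o(1)$. The middle term is $o(1)$. Indeed, clipping to $[-p,p]$ changes an entry by at most $\sigma|\xi_i|$, and it requires $\sigma|\xi_i|\ge p/2$ or $|\hat x_i|\ge p/2$. The former has negligible probability, and the latter holds for $O(1/p)$ entries in expectation.

For the last inequality, let $s=\sqrt{1+\sigma^2}$. Then $\sigma/\Ecal_\sigma(\kappa)\le s+2\kappa\le11\max\{s,\kappa/5\}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We showed that, for regularizers of polynomial size, the worst-case accuracy of learned variational reconstruction is determined by the permitted nonconvexity. If one-way functions exist, a guarantee of global optimality can cost the entire benefit of learning, even when a stable feed-forward map reconstructs perfectly. The stationarity guarantee of LDA costs an error of order at most $\sigma/\kappa$ in denoising, and no efficient $\kappa$-solver achieves a better order.

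These results have limits. The hard prior is artificial, so the lower bound rules out general theorems and does not measure the gap on natural images. It concerns noisy data and the fixed least squares fidelity term. The regularizer in the upper bound is not convolutional, and we do not claim that training would find it. The exact value of $\Pi_\sigma(\kappa)$ for $\kappa>0$ remains open.

\end{document}
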